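\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bm}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{ex}{Example}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{The Optimal Fineness of Linear Regions\\ of Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how small the largest linear region of a deep neural network on the unit cube can be made. Esaki, Nakahara and Matsushima call its volume the fineness. They proved that, for any piecewise linear activation function and $d$ inputs, each hidden layer of $n$ units can divide the fineness by $\lfloor n/(2d)\rfloor^{d}$. We raise this factor to $(1-o(1))(kn/d)^d$ for every fixed activation function with $k$ breakpoints, where the error term tends to zero with the width, uniformly in the depth. We also prove that the new factor is asymptotically optimal for $d\le3$. In higher dimensions it is optimal up to a factor smaller than $e^d$. For $d=2$ and $d=3$, our lower bound on the fineness exceeds the one given by counting regions by factors of $2$ and $9/2$ per layer. It rests on a plank-type theorem which finds a large ellipsoid in a cell of any hyperplane arrangement.
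\end{abstract}

\section{Introduction}
The success of deep learning has led many researchers to ask what a network gains from additional layers. One part of this question concerns the functions that a network can express, regardless of how it is trained. When the activation function is piecewise linear, a standard approach is to study the regions on which the network is affine.

Most studies count these regions. Consider $d$ inputs and hidden layers of $n$ units. Mont\'ufar et al.\ \cite{Montufar} constructed ReLU networks in which each layer multiplies the number of regions by $\lfloor n/d\rfloor^d$. Serra et al.\ \cite{Serra} raised this factor to $(\lfloor n/d\rfloor+1)^d$ for $n\ge3d$. They also refined the upper bounds derived from hyperplane arrangements \cite{Zaslavsky}, whose leading term is $n^d/d!$ per layer. Hu et al.\ \cite{Hu} bounded the number of regions for general piecewise linear activation functions. Goujon et al.\ \cite{Goujon} and, for Kolmogorov--Arnold networks, Su and Liu \cite{Su} showed how this number grows with the number of breakpoints. In these last two constructions, the shapes of the non-linear functions are chosen by the designer.

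On the other hand, a network with many regions may still be affine on most of its domain. For this reason, Esaki et al.\ \cite{Esaki} introduced the \emph{fineness} $I$, the relative volume of the largest region. Their main theorem states that a network on $[0,1]^d$ with any piecewise linear activation function and hidden widths $n_1,\dots,n_{L-1}\ge2d$ can achieve
\begin{align}
I\le\prod_{l=1}^{L-1}\left\lfloor\frac{n_l}{2d}\right\rfloor^{-d}. \label{eqold}
\end{align}
For ReLU, they obtained the same bound with $d$ in place of $2d$.

Two questions remain. First, (\ref{eqold}) uses only one breakpoint of the activation function. The others are hard to use because their relative positions and their changes of slope are prescribed. Second, the only lower bound on $I$ that we know from earlier work is the reciprocal of the number of regions \cite[Corollary 1]{Esaki}. Even for ReLU, it leaves a gap of $d^d/d!$ per layer.

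In this paper, we answer the first question in every dimension and close the gap in dimensions up to three. Our contributions for wide layers are the following.
\begin{enumerate}
\item For every activation function with $k$ breakpoints, we improve (\ref{eqold}) by a factor of $(1-o(1))(2k)^d$ per layer.
\item We prove a matching lower bound for $d\le3$. It is new for ReLU as well when $d=2,3$. The same argument improves on region counting for all $2\le d\le8$.
\end{enumerate}

\section{Definitions and Theoretical Facts}
\subsection{Deep Neural Networks}
Write $t_+=\max\{0,t\}$. Throughout the paper, we fix a continuous piecewise linear activation function
\begin{align}
\sigma(t)=\alpha_0t+\alpha_0'+\sum_{j=1}^k\alpha_j(t-\beta_j)_+, \label{eqsigma}
\end{align}
where $k\ge1$, $\beta_1<\dots<\beta_k$ and $\alpha_1,\dots,\alpha_k\ne0$. A network with $L\ge2$ layers and $n_0=d$ inputs is a function
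\begin{align*}
\bm F_{\bm\theta}=\bm f^{(L)}\circ\sigma\circ\bm f^{(L-1)}\circ\cdots\circ\sigma\circ\bm f^{(1)}
\end{align*}
on $[0,1]^d$. Here $\bm f^{(l)}:\R^{n_{l-1}}\to\R^{n_l}$ is affine and $\sigma$ acts on each coordinate. The vector $\bm\theta$ lists the weights and biases, which are arbitrary real numbers.

We call a function of the input \emph{available after layer $l$} if it is an affine function of the outputs of the $n_l$ units of that layer. For $l=0$, this means an affine function of the input. Any such function can be fed to a unit of layer $l+1$.

\subsection{Deep Neural Networks and Linear Regions}
\subsubsection{Fineness of Linear Regions}
We use the criterion of \cite{Esaki}, with regions understood as connected sets as in \cite{Montufar}.
\begin{defi}
A \emph{linear region} of $\bm F_{\bm\theta}$ is a maximal connected open subset of $(0,1)^d$ on which $\bm F_{\bm\theta}$ is affine. The \emph{fineness} $I(\bm F_{\bm\theta})$ is the largest volume of a linear region. For given $\sigma$ and widths, we put $I^*:=\inf_{\bm\theta}I(\bm F_{\bm\theta})$.
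\end{defi}
\begin{ex}
Let $\Lambda(t)$ be the distance from $t$ to the nearest even integer. For an integer $p\ge1$, the zigzag $\Lambda(px)$ on $[0,1]$ has $p-1$ interior breakpoints and fineness $1/p$.
\end{ex}

As in \cite{Montufar,Esaki}, our constructions treat the coordinates separately.
\begin{lem}\label{lemprod}
If a network with one input and hidden widths $p_l=\lfloor n_l/d\rfloor$ computes $f:[0,1]\to\R$, then $I^*\le I(f)^d$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{lemprod}]
Run $d$ copies in parallel and let every output be $\sum_if(x_i)$. Suppose that this sum is affine on a connected open set $U$. The projection of $U$ on each axis is an interval on which $f$ is locally affine, hence affine. Therefore, $U$ lies in a box with sides at most $I(f)$.
\end{proof}

The next lemma uses a unit only near one breakpoint, as Yarotsky \cite{Yarotsky} does. We let all such units share one linear correction.
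\begin{lem}\label{lemspline}
Let $Y$ be available after layer $l$ and let $V\subset\R$ be finite. Then $|V|+1$ units of layer $l+1$ make $\phi(Y)$ available simultaneously for all continuous piecewise linear $\phi:\R\to\R$ with breakpoints in $V$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{lemspline}]
The function $Y$ is bounded. One unit working inside a piece of $\sigma$ with non-zero slope makes $Y$ available again. For $t\in V$ and small $\delta>0$, the unit $\sigma(\beta_1+\delta(Y-t))$ equals $\delta\alpha_1(Y-t)_+$ plus an affine function of $Y$. Every $\phi(Y)$ is a linear combination of $1$, $Y$ and the functions $(Y-t)_+$.
\end{proof}

This already removes the factor $2$ from (\ref{eqold}) for all widths.
\begin{coro}\label{coro}
If $n_1,\dots,n_{L-1}\ge d$, then $I^*\le\prod_{l=1}^{L-1}\lfloor n_l/d\rfloor^{-d}$.
\end{coro}
\begin{proof}[Proof of Corollary \ref{coro}]
By Lemma \ref{lemspline}, $p_l$ units can apply $t\mapsto\Lambda(p_lt)$ to a signal in $[0,1]$. The composition has values in $[0,1]$ and slopes $\pm\prod_lp_l$. Now apply Lemma \ref{lemprod}.
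\end{proof}

\subsubsection{Zigzags with Several Amplitudes}
In this part, networks have one input. Different breakpoints of $\sigma$ will produce zigzags of different heights. Therefore, we let the network record the current height together with the zigzag.
\begin{defi}\label{defireal}
Let $\cA\subset(0,\infty)$ be finite and let $M>0$. The widths $(p_1,\dots,p_l)$ \emph{realize} $(\cA,M)$ if, for every $\eta>0$, there are parameters of the first $l$ layers, a set $\Omega\subset[0,1]$, and functions $z:\Omega\to[0,1]$ and $a:\Omega\to\cA$ with the following properties.
\begin{itemize}
\item $\Omega$ is a finite union of disjoint open intervals of total length at least $1-\eta$.
\item On each of these intervals, $a$ is constant and $z$ is affine with slope $M$ or $-M$.
\item The product $az$ and the indicators $\mathbf 1\{a=b\}$, $b\in\cA$, agree on $\Omega$ with functions available after layer $l$.
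\end{itemize}
\end{defi}
\begin{ex}
The empty list of widths realizes $(\{1\},1)$, with $\Omega=(0,1)$, $z(x)=x$ and $a=1$.
\end{ex}

Note that every function of $a$ is available on $\Omega$, being a linear combination of the indicators.
\begin{lem}\label{lemlook}
Let $\Omega,z,a$ be as in Definition \ref{defireal}. For each $b\in\cA$, take a partition of $[0,1]$ into intervals, and let $K$ be the total number of intervals. There are $2K$ units of layer $l+1$ and a finite union of open intervals $\Omega'\subset\Omega$, with $\vol(\Omega\setminus\Omega')$ as small as we wish, such that the following hold.
\begin{itemize}
\item On each component of $\Omega'$, $z$ stays in the interior of one interval of the partition indexed by $a$.
\item If each $\phi_b$ is affine inside every interval of the partition indexed by $b$, then $\phi_a(z)$ is available on $\Omega'$ after layer $l+1$. The functions $\phi_b$ need not be continuous.
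\end{itemize}
\end{lem}
\begin{proof}[Proof of Lemma \ref{lemlook}]
Choose numbers $o_b$ such that the intervals $[o_b,o_b+b]$ are disjoint. Let $Y$ be an available function equal to $az+o_a$ on $\Omega$. The given intervals correspond to $K$ non-overlapping intervals of values of $Y$. Shrink each of these slightly at both ends, and let $\Omega'$ consist of the points of $\Omega$ at which $Y$ lies in the interior of a shrunken interval. Since $Y$ has non-zero slope on each of the finitely many intervals of $\Omega$, the lost length can be made arbitrarily small.

On each shrunken interval, $\phi_a(z)$ is an affine function of $Y$. Interpolating linearly across the $K-1$ gaps gives a continuous piecewise linear function of $Y$. Its breakpoints lie in a set of $2K-2$ points which does not depend on the $\phi_b$. Lemma \ref{lemspline} finishes the proof.
\end{proof}

Next, we fill almost all of $[0,1]$ with scaled copies of the set of breakpoints, by a Vitali-type exhaustion.
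\begin{lem}\label{lempack}
Let $\cA\subset(0,\infty)$ be finite and let $0<\delta<1$. There are positive numbers $w_1,\dots,w_G$ and $\xi_1,\dots,\xi_G$ with $1-\delta\le k\sum_g\xi_g\le1$ and the following property. For each $b\in\cA$, there are finite unions of open intervals $X_{g,b}\subset\R$ of length $\xi_g$ such that the $kG$ sets
\begin{align}
X_{g,b}+\frac{\beta_j}{w_gb}\qquad(1\le g\le G,\ 1\le j\le k) \label{eqpack}
\end{align}
are pairwise disjoint subsets of $[0,1]$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{lempack}]
Let $\omega=\min_j(\beta_{j+1}-\beta_j)$, with $\omega=1$ if $k=1$. Put $D=\beta_k-\beta_1+\omega$ and $q=k\omega/(2D)\in(0,1/2]$.

Suppose that, after $g-1$ stages, the uncovered part of $[0,1]$ has length $r=(1-q)^{g-1}$ for every $b$. It is a finite union of intervals and points. If $w_g$ is large enough, then for every $b$ it contains disjoint intervals $(t,t+D/(w_gb))$ of total length at least $r/2$. For each of them, take the interval
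\begin{align*}
\left(t-\frac{\beta_1}{w_gb},\ t+\frac{\omega-\beta_1}{w_gb}\right).
\end{align*}
Its $k$ translates by $\beta_j/(w_gb)$ are disjoint and lie in $(t,t+D/(w_gb))$. The intervals taken in this way are disjoint and have total length at least $\omega r/(2D)=qr/k$. Shrink them to obtain a set $X_{g,b}$ of length exactly $\xi_g=qr/k$. The uncovered length is now $(1-q)^g$ for every $b$. We stop when it is at most $\delta$.
\end{proof}

\subsubsection{Facts from Convex Geometry}
Let $B\subset\R^d$ be the open ball of \emph{diameter} $1$ centered at the origin. Put $\gamma_1=\gamma_2=1$ and
\begin{align*}
\gamma_d:=\frac{2\,\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\qquad(d\ge3).
\end{align*}
Thus $\gamma_3=1$, $\gamma_4=4/\pi$ and $\gamma_5=3/2$.

The three lemmas of this part are known. For $d\le3$, the first is a smoothed form of Archimedes' theorem on spherical zones, a classical tool for plank problems \cite{Verreault}.
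\begin{lem}\label{lemarch}
For every $\gamma>\gamma_d$, there is a continuous probability density $\varphi$ with compact support in $B$ whose integral over every hyperplane is at most $\gamma$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{lemarch}]
Let $d\ge3$. Every one-dimensional marginal of the uniform distribution on the sphere of radius $r$ has density $\frac{\gamma_d}{2r}(1-t^2/r^2)^{(d-3)/2}\le\frac{\gamma_d}{2r}$ on $(-r,r)$. Hence any continuous radial density with compact support in $\{\gamma_d/(2\gamma)<|x|<1/2\}$ works. For $d<3$, project the three-dimensional density to $\R^d$.
\end{proof}

\begin{lem}[Alexandrov; {\cite[Sections 6.3 and 6.4]{Evans}}]\label{lemalex}
Let $\Psi:\R^d\to\R$ be convex. Its distributional Hessian is a matrix-valued Radon measure. Let $H(x)$ be the density of the absolutely continuous part. For almost every $x$, as $y\to0$,
\begin{align*}
\Psi(x+y)=\Psi(x)+\langle\nabla\Psi(x),y\rangle+\tfrac12y^TH(x)y+o(|y|^2).
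\end{align*}
\end{lem}

The last fact is \cite[Theorem 1.1]{Karasev}, rescaled. Karasev derived it from an argument of Rogers \cite{Rogers}, which we recall.
\begin{lem}[\cite{Rogers,Karasev}]\label{lemrogers}
Let $P\subset\R^d$ be a convex polytope with $0$ in its interior. Suppose that, for $1\le j\le d$, the affine span of every face of codimension $j$ is at distance at least $\sqrt j/2$ from $0$. Then $\vol P\ge1$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{lemrogers}]
For a complete flag of faces $P=F_0\supset\dots\supset F_d$, let $x_j$ be the point of $F_j$ nearest to $0$. The non-degenerate simplices $\Delta=\mathrm{conv}(x_0,\dots,x_d)$ tile $P$, because each face is tiled by the pyramids over its facets with apex at its nearest point. For $i\le j$ we have $x_j\in F_i$, so $\langle x_i,x_j\rangle\ge|x_i|^2\ge i/4$.

The points $x_j'=(e_1+\dots+e_j)/2$, with $x_0'=0$, satisfy $\langle x_i',x_j'\rangle=i/4$ for $i\le j$. They span a simplex $\Delta'$ whose images under the symmetries of $[-\frac12,\frac12]^d$ tile this cube. The linear map $x_j'\mapsto x_j$ does not decrease the norm of any point of $\Delta'$. Therefore,
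\begin{align*}
\frac{\vol(\Delta\cap B)}{\vol\Delta}\le\frac{\vol(\Delta'\cap B)}{\vol\Delta'}=\vol B.
\end{align*}
Since $B\subset P$, summing over $\Delta$ gives $\vol B\le\vol B\cdot\vol P$.
\end{proof}

\subsubsection{The Optimal Fineness for Given Depth and Widths}
Put $c_d:=\min\{\gamma_d,\ d/(d!)^{1/d}\}$. Then
\begin{align*}
c_1=c_2=c_3=1,\qquad c_d<e\quad\text{for all }d.
\end{align*}
Our main result is the following.
\begin{theo}\label{theo}
Let $\sigma$ be any continuous piecewise linear function with exactly $k\ge1$ breakpoints. Let $d\ge1$ and $0<\epsilon<1$. There is $n^*=n^*(\sigma,d,\epsilon)$ such that, for every depth $L\ge2$ and all widths $n_1,\dots,n_{L-1}\ge n^*$,
\begin{align}
I^*&\le\prod_{l=1}^{L-1}\left((1-\epsilon)\frac{kn_l}{d}\right)^{-d}, \label{equp}\\
I^*&\ge\prod_{l=1}^{L-1}\left((1+\epsilon)\,c_d\,\frac{kn_l}{d}\right)^{-d}. \label{eqlow}
\end{align}
\end{theo}

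In particular, if $d\le3$, $L$ is fixed and the smallest hidden width tends to infinity, then
\begin{align*}
I^*=(1+o(1))\prod_{l=1}^{L-1}\left(\frac{d}{kn_l}\right)^{d}.
\end{align*}
Thus the leading term depends on $\sigma$ only through its number of breakpoints. Since $n^*$ does not depend on $L$, the theorem also controls the exponential rate of decay as $L\to\infty$.

We derive Theorem \ref{theo} from two lemmas. The first says that one layer can use almost all of its breakpoints evenly.
\begin{lem}\label{lemlayer}
Let $\cA\subset(0,\infty)$ be finite, let $0<\epsilon<1$, and put $\cA'=\{b|\alpha_j| : b\in\cA,\ 1\le j\le k\}$. There is $p^*=p^*(\sigma,\cA,\epsilon)$ with the following property. If $(p_1,\dots,p_l)$ realize $(\cA,M)$ and $p\ge p^*$, then $(p_1,\dots,p_l,p)$ realize each of the pairs
\begin{enumerate}
\item[(i)] $(\cA',mM)$ with $m=(1-\epsilon)kp$,
\item[(ii)] $(\{1\},mM)$ with some $m\ge p/(4|\cA|)$.
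\end{enumerate}
\end{lem}

The second says that hyperplanes cannot cut an ellipsoid too finely. It produces a new ellipsoid, so it can be iterated. For an affine map $T$, we write $\det T$ for the determinant of its linear part.
\begin{lem}\label{lemcell}
For every $s>\gamma_d$, there is $N^*=N^*(d,s)$ with the following property. Let $N\ge N^*$, let $T$ be an invertible affine map of $\R^d$, and take at most $N$ hyperplanes. Then there are an open convex set $C$ meeting none of them and an affine map $T'$ such that $T'(B)\subset C\subset T(B)$ and
\begin{align*}
\vol C\ge|\det T'|=\left(\frac{d}{sN}\right)^d|\det T|.
\end{align*}
\end{lem}

For comparison, Bang's plank theorem \cite{Bang} gives a cell containing a copy of $T(B)$ scaled by $1/(N+1)$. For $d\le3$, allowing the shape to change gains a factor of almost $d^d$ in volume. Applied to the inscribed ball, Lemma \ref{lemcell} also shows that $N$ lines leave a piece of the unit square of area at least $(4-o(1))/N^2$. Likewise, $N$ planes leave a piece of the unit cube of volume at least $(27-o(1))/N^3$. The regular grid attains both values.

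\begin{proof}[Proof of Theorem \ref{theo}]
We first prove (\ref{equp}). Put $p_l=\lfloor n_l/d\rfloor$ and $\epsilon'=\epsilon/3$. Let $\cA_t$ be the set of products of $t$ factors from $\{|\alpha_1|,\dots,|\alpha_k|\}$, with repetition allowed. Then $\cA_0=\{1\}$ and $|\cA_t|\le(t+1)^k$. Choose an integer $\tau\ge2$ with
\begin{align}
4k\tau^k\le(1-\epsilon')^{-\tau}. \label{eqtau}
\end{align}
Take $n^*$ so large that $p_l\ge(1-\epsilon')n_l/d$ and $p_l\ge p^*(\sigma,\cA_t,\epsilon')$ for all $t<\tau$.

Starting from $(\{1\},1)$, apply Lemma \ref{lemlayer}(ii) at the layers whose index is divisible by $\tau$, and Lemma \ref{lemlayer}(i) at all other layers. After layer $l$, the set of amplitudes is $\cA_{l\bmod\tau}$. There are at most $(L-1)/\tau$ layers of type (ii). By (\ref{eqtau}), each of them has $m\ge(1-\epsilon')^\tau kp_l$. Therefore, $(p_1,\dots,p_{L-1})$ realize a pair $(\cA,M)$ with
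\begin{align*}
M\ge\prod_{l=1}^{L-1}(1-\epsilon')^2kp_l\ge\prod_{l=1}^{L-1}(1-\epsilon)\frac{kn_l}{d}.
\end{align*}

Let the output $f$ agree with $az$ on $\Omega$. Suppose that $f$ is affine on an open interval $U$. At points of $U\cap\Omega$ its slope is $\pm aM$, so $a$ takes a single value $b$ there. Since $0\le f\le b$ on $U\cap\Omega$, this set has length at most $1/M$. Hence $I(f)\le1/M+\eta$. Applying Lemma \ref{lemprod} and letting $\eta\to0$ gives (\ref{equp}).

Next, we prove (\ref{eqlow}). Fix any $\bm\theta$, put $s=(1+\epsilon)\gamma_d$, and assume $n^*\ge N^*(d,s)$. Let $T_0$ be the translation which moves $B$ into $(0,1)^d$. Suppose that the first $l-1$ layers are affine on $T_{l-1}(B)$. There, the input of each unit of layer $l$ is an affine function. If this function is not constant, the points where it equals $\beta_1,\dots,\beta_k$ form $k$ hyperplanes. Lemma \ref{lemcell} with $N=kn_l$ gives $T_l(B)\subset C_l\subset T_{l-1}(B)$ such that $C_l$ avoids all these hyperplanes. The first $l$ layers are then affine on $C_l$. By induction, $\bm F_{\bm\theta}$ is affine on $C_{L-1}$, and
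\begin{align*}
I(\bm F_{\bm\theta})\ge\vol C_{L-1}\ge\prod_{l=1}^{L-1}\left(\frac{d}{skn_l}\right)^d.
\end{align*}
This is (\ref{eqlow}) with $\gamma_d$ in place of $c_d$.

Finally, layer $l$ cuts each convex cell of the preceding layers into at most $\sum_{j=0}^d\binom{kn_l}{j}$ cells \cite{Zaslavsky}. For large $n^*$, this number is at most $((1+\epsilon)kn_l)^d/d!$. The largest final cell has at least the average volume, which gives (\ref{eqlow}) with $d/(d!)^{1/d}$ in place of $c_d$.
\end{proof}

It remains to prove the two lemmas.
\begin{proof}[Proof of Lemma \ref{lemlayer}]
Take $\Omega,z,a$ as in Definition \ref{defireal}. For (ii), let $m=\lfloor p/(2|\cA|)\rfloor$, which is at least $p/(4|\cA|)$ when $p\ge2|\cA|$. Lemma \ref{lemlook} with $K=m|\cA|$ makes $z'=\Lambda(mz)$ available on $\Omega'$. We take $a'=1$.

We prove (i) in two steps.
\begin{description}
\item[Step 1.]\ Use most of the units to draw zigzags, up to affine errors, on most of $[0,1]$.
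\item[Step 2.]\ Use the remaining units to remove the errors and to fill the gaps.
\end{description}

\textbf{\underline{Step 1}.} Apply Lemma \ref{lempack} with $\delta=\epsilon/(4k|\cA|)$. Let $C_0$ be an integer bounding the number of components of every $X_{g,b}$. Below, the constants in $O(\cdot)$ depend only on $\sigma$, $\cA$ and $\epsilon$.

Put $m=(1-\epsilon)kp$ and $r_g=\lfloor m\xi_g\rfloor-C_0$, which is positive for large $p$. Each $X_{g,b}$ contains at least $r_g$ points of $m^{-1}\mathbb Z$. Call the first $r_g$ of them $t_{g,1}(b)<\dots<t_{g,r_g}(b)$. We put into layer $l+1$ the units which compute
\begin{align*}
\sigma\bigl(w_g\,az-w_g\,a\,t_{g,i}(a)\bigr)\quad(1\le g\le G,\ 1\le i\le r_g)
\end{align*}
on $\Omega$. This is possible because $az$ and all functions of $a$ are available there. The number of these units is $\sum_gr_g\le m/k$. Define
\begin{align*}
\Sigma_b(t):=\sum_{g=1}^G\sum_{i=1}^{r_g}\frac{2m(-1)^i}{w_g}\,\sigma\bigl(w_gb\,(t-t_{g,i}(b))\bigr).
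\end{align*}
The outer coefficients do not depend on $b$. Therefore, $\Sigma_a(z)$ is available on $\Omega$ after layer $l+1$.

Fix $b$. By (\ref{eqsigma}) and the disjointness of the sets (\ref{eqpack}), the breakpoints of $\Sigma_b$ are the distinct points $t_{g,i}(b)+\beta_j/(w_gb)$. At such a point, the slope changes by $2m(-1)^ib\alpha_j$.

For each component of $X_{g,b}$ which contains chosen points, take their convex hull. We call its translate by $\beta_j/(w_gb)$ a \emph{block of type $j$}. A block may be a single point. There are $O(1)$ blocks. They are disjoint, they contain all breakpoints of $\Sigma_b$, and their total length is at least
\begin{align}
k\sum_{g=1}^G\frac{r_g-C_0}{m}\ge1-\delta-O(1/m). \label{eqblocks}
\end{align}

Consider a block of type $j$ with left endpoint $t_0$. The breakpoints in it are spaced by $1/m$, and the changes of slope alternate between $\pm2mb|\alpha_j|$. Therefore, one of the two choices
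\begin{align*}
\zeta_b(t)=\Lambda(m(t-t_0)),\qquad\zeta_b(t)=1-\Lambda(m(t-t_0))
\end{align*}
makes $b|\alpha_j|\zeta_b-\Sigma_b$ affine on the block. We make this choice and put $\chi_b=b|\alpha_j|$ on the block.

\textbf{\underline{Step 2}.} Outside the blocks, put $\zeta_b(t)=\Lambda(mt)$ and $\chi_b=b|\alpha_1|$. Partition $[0,1]$ at the endpoints of the blocks and at the points of $m^{-1}\mathbb Z$ outside the blocks. By (\ref{eqblocks}), this gives at most $\delta m+O(1)$ intervals. Inside each of them, $\chi_b$ is a constant in $\cA'$ and $\phi_b:=\chi_b\zeta_b-\Sigma_b$ is affine.

Define $a'=\chi_a(z)$ and $z'=\zeta_a(z)$. By Lemma \ref{lemlook}, at most $2|\cA|\delta m+O(1)$ further units make $\phi_a(z)$ and all the indicators of the values of $a'$ available on $\Omega'$. Hence
\begin{align*}
a'z'=\Sigma_a(z)+\phi_a(z)
\end{align*}
is also available on $\Omega'$. Remove from $\Omega'$ the finitely many points at which $z$ is a breakpoint of $\zeta_a$. On each remaining interval, $a'$ is constant and $z'$ is affine with values in $[0,1]$ and slope $\pm mM$. The total number of units is at most
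\begin{align*}
\frac mk+2|\cA|\delta m+O(1)\le\left(1-\frac\epsilon2\right)p+O(1).
\end{align*}
This is at most $p$ when $p$ exceeds a threshold depending only on $\sigma$, $\cA$ and $\epsilon$. Unused units get zero outgoing weights.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemcell}]
The statement is affinely invariant, so let $T$ be the identity. We discard the hyperplanes which miss $B$ and add others if necessary. Thus there are exactly $N$ hyperplanes $\langle u_i,x\rangle=b_i$, where $|u_i|=1$ and $|b_i|\le1/2$.

Suppose that the conclusion fails for a sequence of arrangements with $N\to\infty$. Along a subsequence, the uniform distributions on the pairs $(u_i,b_i)$ converge weakly to a probability measure $\mu$ on $S^{d-1}\times[-\frac12,\frac12]$. We reach a contradiction in four steps.
\begin{description}
\item[Step 1.]\ Find a point where the hyperplanes are sparse.
\item[Step 2.]\ Balance their directions by a linear map.
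\item[Step 3.]\ Select a cell by a maximization.
\item[Step 4.]\ Estimate the size of this cell.
\end{description}
Step 2 is the variational argument behind Petty's minimal surface position \cite{Petty}. Step 3 is a localized form of the maximization in Bang's lemma \cite{Bang}.

\textbf{\underline{Step 1}.} Let $\ell_{u,b}$ be the $(d-1)$-dimensional volume on $\{x\in B:\langle u,x\rangle=b\}$. Define a finite measure $\nu$ on $B\times S^{d-1}$ by
\begin{align*}
\int\phi\,d\nu=\iint\phi(x,u)\,d\ell_{u,b}(x)\,d\mu(u,b).
\end{align*}
Disintegrate it as $\nu=\bar\nu(dx)\,\pi_x(du)$, where $\bar\nu$ is its marginal on $B$ and the $\pi_x$ are probability measures. Let $S(x)$ be the density of the absolutely continuous part of $\bar\nu$, and put $\mu_x=S(x)\pi_x$.

For a symmetric positive definite matrix $A$ with $\det A=1$, define
\begin{align*}
\Psi_A(x)&:=\frac12\int\frac{|\langle u,x\rangle-b|}{|Au|}\,d\mu(u,b),\\
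H_A(x)&:=\int\frac{uu^T}{|Au|}\,d\mu_x(u).
\end{align*}
In $B$, the distributional Hessian of $\frac12|\langle u,x\rangle-b|$ is $uu^T\ell_{u,b}$. Hence that of the convex function $\Psi_A$ is $\bigl(\int uu^T|Au|^{-1}d\pi_x\bigr)\bar\nu(dx)$. Its absolutely continuous part has density $H_A$. Fix a countable dense set $\mathcal Q$ of such matrices $A$. At almost every $x\in B$, the expansion in Lemma \ref{lemalex} holds for $\Psi_A$ and $H_A(x)$, for all $A\in\mathcal Q$ at once.

Choose $\gamma\in(\gamma_d,s)$ and take $\varphi$ from Lemma \ref{lemarch}. Then
\begin{align*}
\int_B\varphi S\,dx\le\int\varphi\,d\bar\nu=\iint\varphi\,d\ell_{u,b}\,d\mu\le\gamma.
\end{align*}
Therefore, $S\le\gamma$ on a set of positive volume. We fix $x_0\in B$ with $S(x_0)\le\gamma$ at which all the above expansions hold.

\textbf{\underline{Step 2}.} Add small atoms at $e_1,\dots,e_d$ to $\mu_{x_0}$, so that the resulting measure $\rho$ has mass less than $s$. The function $W(A)=\int|Au|\,d\rho(u)$ is continuous and tends to infinity with $\|A\|$. Hence it attains a minimum over all matrices of determinant $1$. By polar decomposition, we may take the minimizer $A$ to be symmetric positive definite. Comparing with the identity matrix $\mathrm{Id}$ gives $W(A)<s$.

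For every symmetric matrix $E$ of trace zero, the derivative of $W(e^{tE}A)$ at $t=0$ vanishes. This means that $\int\langle Au,EAu\rangle|Au|^{-1}d\rho=0$. Therefore,
\begin{align*}
\int\frac{(Au)(Au)^T}{|Au|}\,d\rho(u)=\frac{W(A)}{d}\,\mathrm{Id},
\end{align*}
where the scalar is found by taking traces. Put $\lambda=s/d$. Since $\mu_{x_0}\le\rho$, we conclude that
\begin{align}
\lambda\,\mathrm{Id}-AH_A(x_0)A\quad\text{is positive definite}. \label{eqpos}
\end{align}
This matrix depends continuously on $A$. Hence (\ref{eqpos}) also holds for some $A\in\mathcal Q$, which we fix from now on.

\textbf{\underline{Step 3}.} We use the volume-preserving coordinates $x=x_0+Ay$. The $i$-th hyperplane becomes $\langle v_i,y\rangle=t_i$, where $v_i=Au_i/|Au_i|$ is a unit vector. By weak convergence,
\begin{align*}
\psi_N(y):=\frac1{2N}\sum_{i=1}^N|\langle v_i,y\rangle-t_i|
\end{align*}
tends to $\psi(y):=\Psi_A(x_0+Ay)$. The convergence is locally uniform because all $\psi_N$ are $\frac12$-Lipschitz.

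Put $Q(y)=\langle\nabla\psi(0),y\rangle+\frac\lambda2|y|^2$. By the expansion at $x_0$ and (\ref{eqpos}), there is $r>0$ such that $0$ is the unique maximizer of $\psi-Q$ on $\{|y|\le2r\}$. We also take $r$ so small that $x_0+Ay\in B$ on this ball. Let $y_N$ maximize $\psi_N-Q$ on the same ball. Uniform convergence gives $y_N\to0$. Thus, for large $N$, we have $|y_N|<r$ and
\begin{align}
\psi_N(y_N+y)-\psi_N(y_N)-\langle\nabla Q(y_N),y\rangle\le\frac\lambda2|y|^2 \label{eqmax}
\end{align}
whenever $|y|\le r$.

The point $y_N$ lies on none of the hyperplanes. Indeed, if it were on the $i$-th one, adding (\ref{eqmax}) for $y=\pm tv_i$ and using the convexity of the other terms would give $t/N\le\lambda t^2$ for all small $t>0$. Hence $\psi_N$ is affine near $y_N$, and (\ref{eqmax}) forces its gradient there to be $\nabla Q(y_N)$.

Change the signs of the pairs $(v_i,t_i)$ so that
\begin{align*}
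h_i:=\lambda N\,(t_i-\langle v_i,y_N\rangle)>0.
\end{align*}
For $y=w/(\lambda N)$, the identity $|t|=2t_+-t$ shows that the left side of (\ref{eqmax}) equals $(\lambda N^2)^{-1}\sum_i(\langle v_i,w\rangle-h_i)_+$. Therefore,
\begin{align}
\sum_{i=1}^N(\langle v_i,w\rangle-h_i)_+\le\frac{|w|^2}{2}\qquad(|w|\le R), \label{eqkey}
\end{align}
where $R:=\lambda Nr$ tends to infinity.

\textbf{\underline{Step 4}.} Let $P=\{w:\langle v_i,w\rangle\le h_i\text{ for all }i\}$, and let $N$ be so large that $R\ge d$. For a set $J$ of indices with $1\le|J|\le d$, put $v_J=\sum_{i\in J}v_i$ and $h_J=\sum_{i\in J}h_i$. Taking $w=v_J$ in (\ref{eqkey}) and keeping only the terms in $J$ gives $|v_J|^2-h_J\le|v_J|^2/2$. That is,
\begin{align}
|v_J|^2\le2h_J. \label{eqJ}
\end{align}
The case $|J|=1$ shows that $h_i\ge1/2$ for all $i$. Hence $B\subset P$.

If $\langle v_i,w\rangle=h_i$ for all $i\in J$, then (\ref{eqJ}) gives $h_J=\langle v_J,w\rangle\le\sqrt{2h_J}\,|w|$. Consequently,
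\begin{align*}
|w|^2\ge\frac{h_J}{2}\ge\frac{|J|}{4}.
\end{align*}
A face of $P$ of codimension $j$ lies in at least $j$ of the hyperplanes. Therefore, its affine span is at distance at least $\sqrt j/2$ from $0$.

Let $P'$ be the interior of $P\cap\{|w|\le R\}$. It contains $B$, and we claim that $\vol P'\ge1$. If $P\subset\{|w|\le R\}$, this follows from Lemma \ref{lemrogers}. Otherwise, $P$ contains a point $w$ with $|w|=R$. The closure of $P'$ then contains the cone with apex $w$ and base $B\cap w^\perp$. The volume of this cone is $R$ times a positive constant depending only on $d$, so it exceeds $1$ for large $N$.

Now put
\begin{align*}
T'(w)=x_0+A\left(y_N+\frac{w}{\lambda N}\right),\qquad C=T'(P').
\end{align*}
Then $T'(B)\subset C\subset B$, the set $C$ meets none of the hyperplanes, and $\vol C\ge\det T'=(d/(sN))^d$. This contradicts the choice of the arrangements.
\end{proof}

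\section{Comparison of the Bounds}
Table \ref{tab} compares Theorem \ref{theo} with the earlier bounds. An entry $\kappa$ means that a wide layer of $n$ units divides the fineness by about $\kappa n^d$. The third column is achieved by the constructions of \cite{Esaki}. The fourth is the limit imposed by counting regions. The last is the true value, given by Theorem \ref{theo}.

\begin{table}[h]
\caption{The coefficient of $n^d$ in the gain per layer.}
\label{tab}
\centering
\begin{tabular}{|lc|ccc|}\hline
Activation&$d$&\cite{Esaki}&Counting&Theorem \ref{theo}\\\hline
ReLU&2&$1/4$&$1/2$&$1/4$\\
ReLU&3&$1/27$&$1/6$&$1/27$\\
$k$ breakpoints&1&$1/2$&$k$&$k$\\
$k$ breakpoints&2&$1/16$&$k^2/2$&$k^2/4$\\
$k$ breakpoints&3&$1/216$&$k^3/6$&$k^3/27$\\\hline
\end{tabular}
\end{table}

For ReLU with at most three inputs, the coordinatewise folding of \cite{Montufar} is thus asymptotically optimal for the fineness. For a general activation function with two or three inputs, both earlier bounds miss the true value by a factor exponential in the depth.

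\section{Conclusion}
We showed that, for any activation function with $k$ breakpoints, a wide layer of $n$ units can divide the fineness by about $(kn/d)^d$, at every depth. We also showed that no choice of parameters does asymptotically better when $d\le3$. For $d\ge4$, our two bounds differ by the factor $c_d^d<e^d$ per layer, and we have not determined the exact constant. Moreover, Lemma \ref{lemcell} is proved by compactness, so the threshold $n^*$ is not explicit. These two problems are left for future work.

\end{document}
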